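# On Modal Logics Whose Full Neighborhood Products Are Axiomatized by (mix)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full product of two neighborhood frames carries a horizontal, a vertical and a product neighborhood function. Aghamov, Kudinov, Nguyen and Piribauer proved that, for $L=\mathsf D$ and $L=\mathsf T$, the logic of full products of $L$-frames is given by
$$L\times_n^+L=L\otimes L\otimes L+(\mathsf{mix}),\qquad\text{where }(\mathsf{mix})=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p.$$
The same equality holds for $\mathsf{S4}$. We show that, among the continuum many normal logics contained in $\mathsf{S4}$, it holds for these three only. Among consistent logics that are canonical or extend $\mathsf{K4}$, the only further solutions are $\mathsf K+\Box\bot$ and the logics of single finite directed cycles. Any other consistent solution would have to be non-canonical, contain a formula $p\to\Diamond^jp$ with $j\ge1$, and fail on the reflexive two-element chain. We leave open whether such a solution exists.

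## 1 Introduction

In neighborhood semantics, a point $x$ carries a family $\tau(x)$ of sets, and $\Box\varphi$ is true at $x$ if the truth set of $\varphi$ belongs to this family. We only consider families that are filters, so all our logics are normal. Kripke frames and topological spaces are special cases. The main role is played by
$$\mathsf D=\mathsf K+\Box p\to\Diamond p,\qquad \mathsf T=\mathsf K+\Box p\to p,\qquad \mathsf{S4}=\mathsf T+\Box p\to\Box\Box p.$$

**Full products.** The *full product* $X\times_n^+Y$ of two frames has domain $X\times Y$ and three neighborhood functions. At $(x,y)$ they are generated by the sets
$$U\times\{y\},\qquad \{x\}\times V,\qquad U\times V\qquad(U\in\tau(x),\ V\in\tau(y)),$$
and they interpret $\Box_1$, $\Box_2$ and $\Box$, respectively. The construction was introduced for topological spaces by van Benthem et al. [2]. It was extended to neighborhood frames by Sano [10] for the first two modalities and by Aghamov et al. [1] for all three. We write $L\times_n^+L$ for the logic of all full products of two $L$-frames, and $L\times_nL$ for its fragment without $\Box$.

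**Logics of products.** The bimodal logic $L\times_nL$ often equals the fusion $L\otimes L$. This holds for $\mathsf{S4}$ [2], for $\mathsf D$, $\mathsf T$ and $\mathsf{D4}$ [7], and for every extension of $\mathsf D$ by axioms $\Box p\to\Box^kp$ [8]. It fails for $\mathsf{S4.1}$, whose square was axiomatized by Kashchenko and Kudinov [5]. They also ask for general criteria under which a topological product equals the fusion or the Kripke product. For Kripke complete extensions of $\mathsf{S4}$, a criterion of the second kind is due to Kremer [6].

**The interaction axiom (mix).** Every full product validates $(\mathsf{mix})$. Put
$$L_3\mathsf m=L\otimes L\otimes L+(\mathsf{mix}),$$
and call $L$ *mix-matching* if $L\times_n^+L=L_3\mathsf m$. The main theorem of [1] says that $\mathsf D$ and $\mathsf T$ are mix-matching. As observed there, the axiomatization in [2] shows that $\mathsf{S4}$ is mix-matching as well. The bimodal results suggest looking for a large family of logics to which these theorems extend.

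An obvious necessary condition is that the product neighborhood function again validates $L$. This condition is not sufficient.

**Example 1.1.** Consider the Kripke frame on $\{a,b,c,d,e\}$ with the following successor sets.

| | $a$ | $b$ | $c$ | $d$ | $e$ |
|---|---|---|---|---|---|
| $R_1$ | $b$ | $b$ | $d$ | $d$ | $e$ |
| $R_2$ | $e$ | $c,e$ | $e$ | $e$ | $e$ |
| $R$ | $c,e$ | $c,d,e$ | $e$ | $e$ | $e$ |

The three relations are serial and transitive, and $R$ contains both compositions of $R_1$ and $R_2$. So the frame validates $\mathsf{D4}_3\mathsf m$. If $p$ is true exactly at $c$ and $e$, then for each $j\ge2$ the formula
$$\chi_j=\Box p\to\Diamond_1\Box_2\Diamond_1^{j-1}p$$
is false at $a$.

On the other hand, $\chi_j$ is valid on $X\times_n^+Y$ whenever $X$ validates $\Box p\to\Diamond^jp$. Indeed, if $p$ holds on a neighborhood $U\times V$ of $(x,y)$, then the consequent holds on $\Diamond^jU\times\Box V$, and this set contains $(x,y)$. Since $\Box p\to\Diamond^2p\in\mathsf{D4}$, the logic $\mathsf{D4}$ is not mix-matching, although it is preserved under products.

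**Contributions.** We show that, in several large classes of logics, the three known results have only degenerate extensions. Let $\mathsf{Ver}=\mathsf K+\Box\bot$, and let $C_n$ be the directed cycle of length $n\ge1$.

**Theorem 1.2 (Main result).** *Let $L$ be a consistent normal logic satisfying at least one of the following conditions:*

- *(a) $L$ contains none of the formulas $p\to\Diamond^jp$ with $j\ge1$;*
- *(b) $L$ is valid on the reflexive two-element chain;*
- *(c) $L$ is canonical;*
- *(d) $L$ extends $\mathsf{K4}$.*

*Then $L$ is mix-matching if and only if it is $\mathsf D$, $\mathsf T$, $\mathsf{S4}$, $\mathsf{Ver}$, or $\mathit{Log}(C_n)$ for some $n\ge1$.*

By (b), **the mix-matching sublogics of $\mathsf{S4}$ are exactly $\mathsf D$, $\mathsf T$ and $\mathsf{S4}$**. No completeness or finite axiomatizability is assumed here. By Blok's theorem on degrees of incompleteness (see [3]), there are continuum many logics already between $\mathsf D$ and $\mathsf T$. Condition (c) covers all Sahlqvist logics and all logics of elementary classes of Kripke frames.

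Replacing $(\mathsf{mix})$ by other generally valid interaction axioms does not help. Suppose that $L\supseteq\mathsf D$ and $L\times_n^+L=L\otimes L\otimes L+\Sigma$, where $\Sigma$ is valid on all full products of serial frames. Then $\Sigma\subseteq\mathsf D_3\mathsf m\subseteq L_3\mathsf m$ by [1], and so $L$ is mix-matching.

The proof has two parts. Section 3 shows that if the $L$-frames are closed under products, then a single frame with two or three points can force $L$ to be contained in $\mathsf D$, $\mathsf T$ or $\mathsf{S4}$. Section 4 obtains these small frames from the assumption that full products validate nothing beyond $L_3\mathsf m$.

## 2 Preliminaries

We work in ZFC and refer to [3] for standard facts of modal logic.

**Neighborhood semantics.** A *frame* is a non-empty set $X$ with a filter $\tau(x)$ on $X$ for each $x\in X$. The improper filter is allowed. A Kripke frame $(W,R)$ is identified with the frame in which $\tau(w)$ consists of the supersets of $R(w)$. For $A\subseteq X$, put
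$$\Box A=\{x\mid A\in\tau(x)\},\qquad \Diamond A=\{x\mid \text{every }U\in\tau(x)\text{ meets }A\}.$$
The $\mathsf D$-frames are the *serial* ones, in which $\emptyset\notin\tau(x)$. The $\mathsf T$-frames are the *reflexive* ones, in which $\Box A\subseteq A$. The $\mathsf{S4}$-frames are the topological spaces. The *reflexive closure* $X^r$ of $X$ is the frame with box operator $A\mapsto A\cap\Box A$. Validity is preserved by disjoint unions, generated subframes and bounded morphic images.

**Complete and canonical logics.** A logic is *complete* if it is the logic of its neighborhood frames. It is *canonical* if it is valid on its canonical frames over sets of variables of any cardinality. Equivalently, it is valid on the underlying Kripke frame of each of its descriptive frames.

**Products.** We write $X\times Y$ for the unimodal frame carrying only the product neighborhood function. This operation is associative. A logic $L$ is *product-closed* if $X\times Y$ is an $L$-frame whenever $X$ and $Y$ are. Directly from the definitions,
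$$\Box_1(A\times B)\supseteq\Box A\times B,\qquad \Diamond_1(A\times B)=\Diamond A\times B,\tag{1}$$
and symmetrically for $\Box_2$ and $\Diamond_2$. Moreover,
$$\Box(A\times B)\supseteq\Box A\times\Box B,\qquad \Diamond(A\times B)=\Diamond A\times\Diamond B.\tag{2}$$

**Local bounded morphisms.** Let $X$ be a frame, $(W,R)$ a Kripke frame, and $f\colon X\to W$. We call $f$ *good at* $x$ if

- $f(U)\subseteq R(f(x))$ for some $U\in\tau(x)$, and
- $f(U)\supseteq R(f(x))$ for all $U\in\tau(x)$.

Let $E_f$ be the set of points at which $f$ is good. Thus $f$ is a bounded morphism if $E_f=X$. If $X$ is serial and $R(f(x))$ is a singleton, the first condition implies the second.

**Lemma 2.1.** *Let $F$ be a Kripke frame with root $w$. Suppose that for every $N$ there are an $L$-frame $X$, a map $f\colon X\to F$, and a point $x$ with $f(x)=w$ and $x\in\Box^iE_f$ for all $i\le N$. Then $F\vDash L$.*

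*Proof.* Pull a valuation on $F$ back along $f$. We claim that if $\varphi$ has modal depth at most $d$ and $y\in\bigcap_{i<d}\Box^iE_f$, then $y\vDash\varphi$ iff $f(y)\vDash\varphi$. This follows by induction on $\varphi$. In the modal step, $f$ is good at $y$, and the induction hypothesis applies on the neighborhood $\bigcap_{i<d-1}\Box^iE_f$ of $y$.

Hence all formulas of $L$ are true at $w$ under all valuations. As $L$ is closed under necessitation and $w$ is a root, $F\vDash L$. ∎

**Paths and ultrafilter frames.** Write $i\ominus j=\max(i-j,0)$. Let $P_n$ be the Kripke frame on $\{0,\dots,n\}$ in which the only successor of $i$ is $i\ominus1$. Its root is $n$, and $P_1^r$ is the reflexive two-element chain. Let $P_\omega$ be $\mathbb N$ with the successor relation.

An *ultrafilter frame* is a frame in which every $\tau(x)$ is an ultrafilter, so that $\Box$ is a Boolean endomorphism of $2^X$. Using ultrafilters to obtain new neighborhood frames for a given logic is a known device; compare Shehtman's ultrabouquets [12].

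**Lemma 2.2.** *Let $X$ be an ultrafilter frame. Then $X\vDash\mathit{Log}(P_\omega)$ and $X^r\vDash\mathit{Log}(P_\omega^r)$. If $\Box^{n+1}=\Box^n$ on $X$, then $X\vDash\mathit{Log}(P_n)$ and $X^r\vDash\mathit{Log}(P_n^r)$.*

*Proof.* Fix $x\in X$ and put $h(A)=\{i\in\mathbb N\mid x\in\Box^iA\}$. This is a Boolean homomorphism that commutes with the box operators of $X$ and $P_\omega$. It therefore also commutes with those of $X^r$ and $P_\omega^r$. Since $x\in A$ iff $0\in h(A)$, a formula refutable at $x$ is refutable at $0$.

For the second statement, argue in the same way with $h(A)=\{i\le n\mid x\in\Box^{n-i}A\}$ and the root $n$. ∎

## 3 Upper bounds on product-closed logics

In this section, we prove the following theorem.

**Theorem 3.1.** *Let $L$ be product-closed.*

1. *If $P_2\vDash L$, then $L\subseteq\mathsf D$.*
2. *If $P_2^r\vDash L$, then $L\subseteq\mathsf T$.*
3. *If $P_1^r\vDash L$, then $L\subseteq\mathsf{S4}$.*

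Non-principal filters are essential here, since a power of the Kripke frame $P_2$ has the same logic as $P_2$. We first use products of ultrafilter frames to lengthen paths (Section 3.1), and then to create branching (Section 3.2).

### 3.1 Neighborhood frames that lengthen paths

Fix a non-principal ultrafilter $u$ on $\mathbb N$, and let $n\ge1$. For $i\le n$, let $u_i$ be the ultrafilter on $\{0,\dots,n\}\times\mathbb N$ generated by the sets $\{i\}\times S$ with $S\in u$. We define two ultrafilter frames on this domain.

- In $A_n$, the filter $\tau(1,k)$ is principal at $(0,k)$, and $\tau(i,k)=u_{i\ominus1}$ for $i\ne1$.
- In $B_n$, the filter $\tau(0,l)$ is principal at $(0,l)$, and $\tau(j,l)=u_{j-1}$ for $j\ne0$.

We call the first coordinate of a point its *level*. Informally, each step replaces the second coordinate by a large number, except at level $1$ in $A_n$ and at level $0$ in $B_n$.

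In both frames, $\Box S\in u_i$ iff $S\in u_{i\ominus1}$. In $A_n$, it follows that $(i,k)\in\Box^mS$ iff $S\in u_0$, whenever $m\ge\max(i,2)$. In $B_n$, the same equivalence holds for $(j,l)$ whenever $m\ge j\ge1$, while $(0,l)\in\Box^mS$ iff $(0,l)\in S$. Hence $\Box^{n+1}=\Box^n$ holds on $A_n$ for $n\ge2$ and on $B_n$ for $n\ge1$.

**Lemma 3.2.** *Let $L$ be product-closed and $n\ge2$. If $P_n\vDash L$, then $P_{n+1}\vDash L$. If $P_n^r\vDash L$, then $P_{n+1}^r\vDash L$.*

*Proof.* We write points of the products as $(i,k;j,l)$.

Suppose that $P_n\vDash L$. By Lemma 2.2, $A_n\times B_n$ is an $L$-frame. On its generated subframe given by $i=j$, define
$$f(i,k;i,l)=\begin{cases}i+1&\text{if }i\ge1,\\ 1&\text{if }i=0\text{ and }k\le l,\\ 0&\text{if }i=0\text{ and }k>l.\end{cases}$$
For $i\ge2$, the points with both levels equal to $i-1$ form a neighborhood on which $f=i$. For $i=1$, the points $(0,k;0,l')$ with $l'\ge k$ form a neighborhood on which $f=1$. For $i=0$, the points $(0,k';0,l)$ with $k'>l$ form a neighborhood on which $f=0$. Thus $f$ is a bounded morphism onto $P_{n+1}$.

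Now suppose that $P_n^r\vDash L$, so that $A_n^r\times B_n^r$ is an $L$-frame. In this frame, put
$$G_0=\{(0,k;0,l)\mid k>l\},\qquad G_{m+1}=\Diamond G_m.$$

**Claim.** We have
$$G_1=\{(0,k;j,l)\mid j\le1\}\cup\{(1,k;0,l)\mid k>l\},$$
$$G_m=\{(i,k;j,l)\mid i,j\le m\text{ and }(i,j)\ne(m,m)\}\qquad(m\ge2).$$

In a sufficiently small neighborhood, each level stays the same or drops by one. So only levels $i,j\le1$ can occur in $G_1$. If $i=0$ and $j\le1$, then in any neighborhood we can choose first $(0,l')$ and then $(0,k')$ with $k'>l'$. The smallest neighborhood of $(1,k;0,l)$ consists of this point and $(0,k;0,l)$, so it meets $G_0$ iff $k>l$. Finally, $(1,k;1,l)$ has the neighborhood
$$\{(1,k),(0,k)\}\times\big(\{(1,l)\}\cup\{(0,l')\mid l'\ge k\}\big),$$
which misses $G_0$. This determines $G_1$.

For $G_2$, let $i,j\le2$. If $i\le1$, every neighborhood contains a point with levels $(0,j\ominus1)$. If $i=2$ and $j\le1$, every neighborhood contains a point $(1,k';0,l')$ with $k'>l'$. If $i=j=2$, some neighborhood has only positive levels and so misses $G_1$. The formula for $m>2$ follows by induction, as membership now depends on the levels alone. This proves the claim.

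The explicit descriptions show that $G_m\subseteq\Box G_m$ for all $m\ge0$. They also show that $G_{n+1}$ is the whole frame and $G_n$ is not. Let $f(x)$ be the least $m$ with $x\in G_m$.

If $f(x)=0$, then $f$ vanishes on the neighborhood $G_0$. If $f(x)=m\ge1$, then $G_m\setminus G_{m-2}$ is a neighborhood of $x$, where $G_{-1}=\emptyset$. Moreover, every neighborhood of $x$ contains $x$ and meets $G_{m-1}$. So $f$ takes exactly the values $m$ and $m-1$ on all small neighborhoods of $x$. Hence $f$ is a bounded morphism onto $P_{n+1}^r$. ∎

### 3.2 Neighborhood frames based on finite sets

Call an ultrafilter $v$ on the non-empty finite subsets of $\mathbb N$ *escaping* if it contains $\{t\mid\min t>m\}$ for every $m$. It defines an ultrafilter frame $X_v$ on the set of all finite subsets of $\mathbb N$ by
$$S\in\tau(s)\quad\text{iff}\quad\{t\mid s\cup t\in S\}\in v.$$

We need two escaping ultrafilters. Let $v_1$ be the image of $u$ under $m\mapsto\{m\}$. For the second, we use the Ellis–Numakura lemma: every non-empty compact Hausdorff right topological semigroup has an idempotent [4, Theorem 2.5]. The escaping ultrafilters form such a semigroup under the usual extension of $\cup$. So there is an escaping $v_2$ with
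$$S\in v_2\quad\text{iff}\quad\{t\mid\{t'\mid t\cup t'\in S\}\in v_2\}\in v_2.$$
Consequently, $\Box\Box=\Box$ on $X_{v_2}$.

The next construction reads a transition off numbers that occur in two coordinates at once. It is a variant of the use of aligned letters in [1, Section 4.3].

**Lemma 3.3.** *Let $F$ be a finite rooted Kripke frame. Then $F$ is a bounded morphic image of a finite power of*

1. *$X_{v_1}$, if $F$ is serial;*
2. *$X_{v_1}^r$, if $F$ is reflexive;*
3. *$X_{v_2}^r$, if $F$ is reflexive and transitive.*

*Proof.* Let $F=(\{1,\dots,k\},R)$. Put $\delta(w,i)=i$ if $wRi$, and otherwise let $\delta(w,i)$ be some fixed successor of $w$.

Consider a tuple $\vec s=(s_0,\dots,s_k)$ of finite sets. The *color* of $m\in s_0$ is the least $i\ge1$ with $m\in s_i$, or $1$ if there is no such $i$. Start at the root of $F$ and apply $\delta$ successively to the colors of the elements of $s_0$, taking the elements in increasing order. Let $f(\vec s)$ be the resulting point.

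The basic neighborhoods of $\vec s$ consist of the tuples
$$\vec s\,'=(s_0\cup t_0,\dots,s_k\cup t_k),$$
where the $t_i$ range over a member $S$ of the ultrafilter, or over $S\cup\{\emptyset\}$ in the reflexive cases. We may assume that all members of $S$ lie above all numbers occurring in $\vec s$, and that they are singletons in the case of $v_1$.

The elements of $s_0$ then keep their colors in $\vec s\,'$. So $f(\vec s\,')$ is reached from $f(\vec s)$ by $|t_0|$ steps along $R$. This number is $1$ in case 1 and at most $1$ in case 2. In all three cases, therefore, $f(\vec s)\,R\,f(\vec s\,')$.

Conversely, let $f(\vec s)\,R\,i$. Choose disjoint $t,t'\in S$. Put $t_0=t_i=t$, and $t_j=t'$ for the other $j$. All elements of $t$ then have color $i$, so the first new step leads to $i$. Further steps occur only in case 3, and they stay at $i$ because $iRi$. Thus $f(\vec s\,')=i$.

Hence $f$ is a bounded morphism. Its image contains the root, so it is surjective. ∎

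*Proof of Theorem 3.1.* If $P_2\vDash L$, then $P_n\vDash L$ for all $n\ge2$ by Lemma 3.2. A formula of modal depth at most $n$ that is refutable on $P_\omega$ is refutable on $P_n$. So $P_\omega\vDash L$, and $X_{v_1}\vDash L$ by Lemma 2.2. By Lemma 3.3, all finite rooted serial Kripke frames validate $L$. The finite model property of $\mathsf D$ gives $L\subseteq\mathsf D$.

The same argument with reflexive closures proves the second statement. For the third, Lemma 2.2 gives $X_{v_2}^r\vDash L$, and we apply Lemma 3.3 and the finite model property of $\mathsf{S4}$. ∎

## 4 Logics with $L\times_n^+L=L_3\mathsf m$

We now turn to mix-matching logics. Such a logic is product-closed, because $L_3\mathsf m$ contains $L$ for the modality $\Box$. In addition, every formula satisfiable on a tri-modal frame for $L_3\mathsf m$ is satisfiable on a full product of $L$-frames. We use these two properties to treat conditions (a), (b) and (c) in Sections 4.1, 4.2 and 4.3. The proof of Theorem 1.2 is completed in Section 4.4.

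### 4.1 The logics $\mathsf{Ver}$ and $\mathsf D$

**Lemma 4.1.** *Let $L\ne\mathsf{Ver}$ be consistent and mix-matching. Then $L$ extends $\mathsf D$, is valid on the reflexive point, and is complete.*

*Proof.* Suppose that $\Diamond\top\notin L$. Then the canonical model of $L$ has a point without successors, so $L$ is valid on the irreflexive point. Translate tri-modal formulas by replacing all subformulas $\Box_1\psi$ and $\Box_2\psi$ by $\top$. The formulas whose translations lie in $L$ form a normal logic. It contains $(\mathsf{mix})$ and the three copies of $L$, and hence $L_3\mathsf m$. Since $\Box_1\bot\to\Box\bot$ is valid on all full products, we obtain $\Box\bot\in L$. So $L=\mathsf{Ver}$, a contradiction.

Thus $\mathsf D\subseteq L$. By Makinson's theorem [9], every consistent logic is valid on a one-point Kripke frame. Here that point must be reflexive.

Now translate by erasing $\Box_2$ and replacing $\Box_1$ by $\Box$. This again maps $L_3\mathsf m$ into $L$. If $\varphi$ is valid on all $L$-frames, then its $\Box_1$-copy belongs to $L\times_n^+L=L_3\mathsf m$. Hence $\varphi\in L$. ∎

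**Lemma 4.2.** *Let $L\supseteq\mathsf D$ be complete and product-closed.*

1. *If $L$ contains no formula $p\to\Diamond^jp$ with $j\ge1$, then $P_1\vDash L$.*
2. *If $L$ contains no formula $\Box p\to\Diamond^jp$ with $j\ge2$, then $P_2\vDash L$.*

*Proof.* To show $P_n\vDash L$, it suffices to find, for each $N$, an $L$-frame $X$, a map $f\colon X\to P_n$ and a point $x$ such that
$$x\in\Box^jf^{-1}(n\ominus j)\qquad\text{for }0\le j\le N+1.\tag{3}$$
Indeed, seriality gives $f^{-1}(i)\cap\Box f^{-1}(i\ominus1)\subseteq E_f$, so Lemma 2.1 then applies.

1. For $1\le j\le N+1$, choose an $L$-frame $X_j$, a subset $S_j$, and a point $x_j\in S_j\setminus\Diamond^jS_j$. Let $X=\prod_jX_j$, $S=\prod_jS_j$ and $x=(x_j)_j$. Then $x\in S$, and by (2), $x\notin\Diamond^jS$ for all these $j$. The characteristic function of $S$ satisfies (3) with $n=1$.

2. In the same way, we obtain $x\in\Box S$ with $x\notin\Diamond^jS$ for $2\le j\le N+2$. Since $\Box S\subseteq\Diamond S$, we also have $x\notin\Diamond^j\Box S$ for $1\le j\le N+1$. Let $f$ be $2$ on $\Box S$, $1$ on $S\setminus\Box S$, and $0$ elsewhere. Then (3) holds with $n=2$. ∎

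**Proposition 4.3.** *If $L$ is mix-matching and contains no formula $p\to\Diamond^jp$ with $j\ge1$, then $L=\mathsf{Ver}$ or $L=\mathsf D$.*

*Proof.* The logic $L$ is consistent. Assume $L\ne\mathsf{Ver}$. By Lemmas 4.1 and 4.2, $\mathsf D\subseteq L$ and $P_1\vDash L$. We first show that the frame of Example 1.1 validates $L_3\mathsf m$.

Let $J$ be the Kripke frame on $\{b,c,d,e\}$ in which $b$ sees $c,d,e$ and the other points see only $e$. Let $M$ be the frame on $\mathbb N$ with $\tau(k)=u$ for all $k$. Both $M$ and $B_1$ are ultrafilter frames with $\Box\Box=\Box$. So $M\times B_1\vDash L$ by Lemma 2.2.

Map $(k;1,l)$ to $b$. Map $(k;0,l)$ to $c$, $d$ or $e$ according as $k<l$, $k=l$ or $k>l$. For $S\in u$, the neighborhood $S\times(\{0\}\times S)$ of $(k;1,l)$ has image $\{c,d,e\}$. The points $(k';0,l)$ with $k'>l$ form a neighborhood of $(k;0,l)$ with image $\{e\}$. So the map is a bounded morphism, and $J\vDash L$.

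In each of the three unimodal reducts in Example 1.1, every rooted generated subframe is a bounded morphic image of $J$. Hence that frame validates $L_3\mathsf m$, and $\chi_j\notin L\times_n^+L$ for all $j\ge2$. By the second half of the example, $L$ contains no formula $\Box p\to\Diamond^jp$ with $j\ge2$. Lemma 4.2 gives $P_2\vDash L$, and Theorem 3.1 gives $L\subseteq\mathsf D$. ∎

### 4.2 The logics $\mathsf T$ and $\mathsf{S4}$

**Lemma 4.4.** *Let $L\subseteq\mathsf{S4}$ be mix-matching, and let $p\to\Diamond^jp\in L$ for some $j\ge1$. Then $\mathsf T\subseteq L$.*

*Proof.* Applying (1) to singletons shows that $p\to(\Diamond_1\Diamond_2)^jp$ belongs to $L\times_n^+L$. Suppose that $\mathsf T\not\subseteq L$. By completeness, there are an $L$-frame $X$ and a point $a$ such that $X'=X\setminus\{a\}$ belongs to $\tau(a)$.

Let $W$ be the set of finite words over $X'$. For $s\in W$, regard the block $\{s\}\cup\{sx\mid x\in X'\}$ as a copy of $X$ in which $s$ plays the role of $a$. We define three neighborhood functions on $W$.

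- The first is the disjoint union of the blocks with $|s|$ even.
- The second is the disjoint union of the blocks with $|s|$ odd and a reflexive point at the empty word $\varepsilon$.
- The third is the indiscrete topology.

All three validate $L$. The axiom $(\mathsf{mix})$ holds because $\Box p$ implies that $p$ is true everywhere.

Let $W_i$ be the set of words of length $i$. Then $W_{2i}\subseteq\Box_1W_{2i+1}$ and $W_{2i+1}\subseteq\Box_2W_{2i+2}$, so $\varepsilon\in(\Box_1\Box_2)^jW_{2j}$. Making $p$ true only at $\varepsilon$ refutes $p\to(\Diamond_1\Diamond_2)^jp$, a contradiction. ∎

Next, we exclude all logics strictly between $\mathsf T$ and $\mathsf{S4}$. Starting from an arbitrary failure of transitivity, we use the mix-matching property to reproduce it in a full product, with a witnessing set whose horizontal slices are locally clopen. We then replace the second factor by a space of finite sets, with a topology in the style of Pixley and Roy.

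**Lemma 4.5.** *Let $L$ be mix-matching with $\mathsf T\subseteq L\subsetneq\mathsf{S4}$. Then $P_2^r\vDash L$.*

*Proof.* Fix $N$ and put
$$\begin{aligned}
\gamma&=\Box_1p\lor\Box_1\neg p,\\
\theta&=\big(q\to\Box_1q\land\Diamond p\big)\land\big(\neg q\to\Diamond_1q\land\Box\neg p\big)\land\Box\Box_1^N\gamma.
\end{aligned}$$

**Claim 1.** The formula $\neg q\land\Box_1^N\theta$ is satisfiable on a frame for $L_3\mathsf m$.

By completeness, there are an $L$-frame $(W,\tau)$, a set $S$, and a point $w\in\Box S\setminus\Box\Box S$. Put $A=S\setminus\Box S$. Then $w\in\Diamond A$ and $w\in S\setminus A$.

Let $\tau_1$ be the topology in which all points other than $w$ are isolated, and the sets $\{w\}\cup(U\cap A)$ with $U\in\tau(w)$ form a base at $w$. Let $\tau_2$ be the discrete topology. Both validate $L$. Since $\tau$ is reflexive, $\tau(x)\subseteq\tau_1(x)$ for all $x$. As $\Box_2$ is the identity, $(\mathsf{mix})$ is valid.

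Interpret $p$ by $W\setminus S$ and $q$ by $A$. Then $\gamma$ holds everywhere, and $\theta$ holds on the $\tau_1$-open set $\{w\}\cup A$. So the formula is true at $w$, which proves Claim 1.

Since $L$ is mix-matching, there are $L$-frames $X,Y$ and a model on $X\times_n^+Y$ with
$$(x_0,y_0)\vDash\neg q\land\Box_1^N\theta.$$
Let $Z$ be the set of finite subsets of $Y$. As basic neighborhoods of $z\in Z$, take the sets
$$[z,V]=\{z'\in Z\mid z\subseteq z'\subseteq z\cup V\},\qquad V\in\tau(y_0).$$
If $z'\in[z,V]$, then $[z',V]\subseteq[z,V]$. So $Z$ is a topological space, and $X\times Z$ is an $L$-frame. Put
$$Q=\{x\mid(x,y_0)\vDash q\},\qquad G_z=\{x\mid(x,y)\vDash p\text{ for some }y\in z\},$$
and define $f\colon X\times Z\to P_2^r$ by
$$f(x,z)=\begin{cases}0&\text{if }x\in G_z,\\ 1&\text{if }x\in Q\setminus G_z,\\ 2&\text{otherwise.}\end{cases}$$

For $m\le N$, let $H_m$ be the set of all $(x,z)$ such that $(x,y_0)\vDash\Box_1^m\theta$ and $(x,y)\vDash\Box_1^m\gamma$ for every $y\in z$. Then $(x_0,\emptyset)\in H_N$ and $f(x_0,\emptyset)=2$. By reflexivity, $H_m\subseteq H_0$.

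**Claim 2.** $H_{m+1}\subseteq\Box H_m$ for $m<N$.

Let $(x,z)\in H_{m+1}$. By reflexivity and the last conjunct of $\theta$, the formula $\Box_1^m\gamma$ holds on a neighborhood $U\times V$ of $(x,y_0)$. Since $z$ is finite, we can shrink $U$ so that $\Box_1^m\theta$ holds on $U\times\{y_0\}$ and $\Box_1^m\gamma$ holds on $U\times z$. Then $U\times[z,V]\subseteq H_m$.

**Claim 3.** The map $f$ is good at every $(x,z)\in H_0$.

The formula $\gamma$ holds at the finitely many points $(x,y)$ with $y\in z$, and $X$ is reflexive. So there is $U_0\in\tau(x)$ such that $U_0\subseteq G_z$ if $x\in G_z$, and $U_0\cap G_z=\emptyset$ otherwise. By reflexivity, $f$ takes the value $f(x,z)$ on every neighborhood of $(x,z)$. There are three cases.

- *Case $f(x,z)=0$.* Then $f$ vanishes on $U_0\times[z,Y]$.
- *Case $f(x,z)=1$.* Then $(x,y_0)\vDash\Box_1q\land\Diamond p$. So $Q\times Z$ is a neighborhood on which $f\le1$. For any $U\in\tau(x)$ and $V\in\tau(y_0)$, some $(x',y')\in U\times V$ satisfies $p$. The point $(x',z\cup\{y'\})$ lies in $U\times[z,V]$ and has value $0$.
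- *Case $f(x,z)=2$.* Then $(x,y_0)\vDash\Diamond_1q\land\Box\neg p$. Let $U_1\times V_1$ be a neighborhood of $(x,y_0)$ on which $p$ is false. Then $f\ge1$ on $(U_0\cap U_1)\times[z,V_1]$. For any $U\in\tau(x)$, there is $x'\in U\cap U_0\cap Q$, and $f(x',z)=1$.

This proves Claim 3. By Claims 2 and 3, $(x_0,\emptyset)\in\Box^iE_f$ for all $i\le N$. As $N$ was arbitrary, Lemma 2.1 gives $P_2^r\vDash L$. ∎

**Proposition 4.6.** *If $L$ is mix-matching and $P_1^r\vDash L$, then $L\in\{\mathsf D,\mathsf T,\mathsf{S4}\}$.*

*Proof.* By Theorem 3.1, $L\subseteq\mathsf{S4}$. If $L\ne\mathsf D$, then Proposition 4.3 and Lemma 4.4 give $\mathsf T\subseteq L$. If also $L\ne\mathsf{S4}$, then $P_2^r\vDash L$ by Lemma 4.5, and so $L\subseteq\mathsf T$ by Theorem 3.1. ∎

### 4.3 Canonical logics

If $P_1^r$ is not an $L$-frame, the auxiliary spaces used above are no longer available. For canonical logics, we use infinite direct powers instead. The power $F^I$ of a Kripke frame carries the coordinatewise relation.

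**Lemma 4.7.** *Let $L\supseteq\mathsf D$ be consistent, canonical and product-closed, with canonical frame $F=(W,R)$. Then $F^I\vDash L$ for every non-empty set $I$.*

*Proof.* Give $W$ its Stone topology and $W^I$ the product topology. The clopen subsets of $W^I$ are the finite unions of boxes $\prod_iS_i$, where each $S_i$ is clopen and all but finitely many equal $W$. Since $\Diamond\prod_iS_i=\prod_i\Diamond S_i$ and $\Diamond W=W$, these sets are closed under $\Diamond$. Successor sets are products of closed sets. So $F^I$ with its clopen sets is a descriptive frame.

A clopen valuation of finitely many variables is pulled back from a finite power of $F$. The projection to that power is a bounded morphism by seriality, and finite powers validate $L$. Thus the descriptive frame validates $L$. By canonicity, so does $F^I$. ∎

**Proposition 4.8.** *Let $L$ be consistent, canonical and mix-matching. Suppose that $p\to\Diamond^jp\in L$ for some $j\ge1$ and that $P_1^r\nvDash L$. Then $L=\mathit{Log}(C_n)$ for some $n$.*

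*Proof.* Let $F=(W,R)$ be the canonical frame. Then $L=\mathit{Log}(F)$ and $wR^jw$ for all $w\in W$. In particular, every point has a successor and a predecessor.

**Claim 1.** $L$ contains $p\to\Diamond^a\Box\Diamond^cp$ for some $a,c\ge0$.

Otherwise, for all $a,c$, choose $x_{ac}\in W$ with $x_{ac}\notin\Diamond^a\Box\Diamond^c\{x_{ac}\}$. Consider the subframe of $F^{\mathbb N\times\mathbb N}$ generated by $x=(x_{ac})_{a,c}$. Put $f(y)=1$ if $x$ is reachable from $y$ in zero or more steps, and $f(y)=0$ otherwise. All successors of a point of value $0$ have value $0$. Every point of value $1$ has a successor of value $1$; for $x$ itself this follows from $xR^jx$.

Now let $y$ be any point of the subframe, say $xR^ay$. For each $c$, the coordinate $y_{ac}$ has a successor $z_{ac}\notin\Diamond^c\{x_{ac}\}$. Choosing arbitrary successors in the other coordinates gives a successor $z$ of $y$ with $f(z)=0$. So $f$ is a bounded morphism onto $P_1^r$. By Lemma 4.7, this contradicts $P_1^r\nvDash L$ and proves Claim 1.

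Applying (1) and (2) to singletons, we obtain
$$p\to\Diamond_1^a\Diamond_2^a\,\Box\,\Diamond_1^c\Diamond_2^c\,p\ \in\ L\times_n^+L.\tag{4}$$

**Claim 2.** Every point of $F$ has exactly one successor.

Suppose not. We first find a point $s$ all of whose predecessors have at least two successors. If there were none, then every point $t$ would end a path $t_jR\cdots Rt_1Rt$ in which each $t_i$ has only one successor. Then $R^j(t_j)=\{t\}$, so $t=t_j$. Thus every point $t$ would have only one successor, contrary to the assumption.

Let $\kappa\ge|W|$ be an infinite cardinal. The permutations of $\kappa$ act on $F^\kappa$ by automorphisms. The orbits therefore form a bounded morphic image $H$ of $F^\kappa$, and $H\vDash L$. Let $O$ be the orbit of the tuples in which every point of $W$ occurs $\kappa$ times. Listing every edge of $F$ exactly $\kappa$ times gives an edge between two members of $O$. So $O$ is reflexive in $H$.

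If $x\in W^\kappa$ sees some $y\in O$, then it sees $2^\kappa$ members of $O$. Indeed, split $\{\alpha\mid y_\alpha=s\}$ into two sets of size $\kappa$. On any subset of the first, we may replace $y_\alpha$ by another successor of $x_\alpha$, and the resulting tuple is still in $O$.

There are at most $2^\kappa$ such points $x$. As in Bernstein's construction, we can choose by transfinite recursion two previously unused successors in $O$ for each of them. This yields a partition $O=O'\cup O''$ such that every point that sees a member of $O$ sees members of both parts.

Let $H'$ be obtained from $H$ by replacing $O$ with two copies $O'$ and $O''$. Two points are related in $H'$ iff their images in $H$ are related. By the choice of the partition, $H'$ is also a bounded morphic image of $F^\kappa$, so $H'\vDash L$.

On the domain of $H'$, interpret $\Box$ by the relation of $H'$ and $\Box_2$ by the identity. Interpret $\Box_1$ by the relation of $H'$ with all edges between $O''$ and other points deleted. The last reduct is the disjoint union of $H$ and a reflexive point. So all three reducts validate $L$, and $(\mathsf{mix})$ holds because the relation for $\Box_1$ is contained in that for $\Box$.

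Make $p$ true only at $O''$. Since $O''$ sees $O'$ in $H'$, the formula in (4) is false at $O''$. This contradicts the mix-matching property and proves Claim 2.

By Claim 2, $F$ is a disjoint union of cycles whose lengths divide $j$. Let $n$ be the least common multiple of these lengths. Each of the cycles is a bounded morphic image of $C_n$, so $\mathit{Log}(C_n)\subseteq L$. Conversely, $C_n$ is a generated subframe of a finite power of $F$, so $L\subseteq\mathit{Log}(C_n)$. ∎

### 4.4 Proof of the main result

**Proposition 4.9.** *The logics $\mathsf{Ver}$ and $\mathit{Log}(C_n)$ for $n\ge1$ are mix-matching.*

*Proof.* In a full product of $\mathsf{Ver}$-frames, all filters are improper. So both $\mathsf{Ver}\times_n^+\mathsf{Ver}$ and $\mathsf{Ver}_3\mathsf m$ are the logic of a point with three empty relations.

Let $L=\mathit{Log}(C_n)$. This logic contains $\Box p\leftrightarrow\Diamond p$ and $\Box^np\leftrightarrow p$. On an $L$-frame $X$, the operator $\Box$ is therefore a Boolean automorphism of $2^X$, and it is induced by a permutation $g$ with $g^n=\mathrm{id}$. Conversely, every such permutation gives an $L$-frame. Hence $L$ is product-closed, and $L_3\mathsf m\subseteq L\times_n^+L$.

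For the other inclusion, let $\Lambda\subseteq L_3\mathsf m$ be axiomatized by $(\mathsf{mix})$ and the two equivalences above for each modality. By Sahlqvist's theorem, $\Lambda$ is complete for sets with three permutations satisfying $g_1^n=g_2^n=\mathrm{id}$ and $g=g_1g_2=g_2g_1$. Such a frame with root $w$ is a bounded morphic image of the full square of $C_n$, under the map $(a,b)\mapsto g_1^ag_2^bw$. Thus $L\times_n^+L\subseteq\Lambda$. ∎

*Proof of Theorem 1.2.* The listed logics are mix-matching by [1], [2] and Proposition 4.9.

Conversely, let $L$ be consistent and mix-matching. Under (a), apply Proposition 4.3. Under (b), apply Proposition 4.6. So assume that both (a) and (b) fail. Under (c), we can then apply Proposition 4.8.

Under (d), transitivity and $p\to\Diamond^jp$ give $\mathsf{S4}\subseteq L$. If $p\to\Box\Diamond p\notin L$, then by completeness some topological space validating $L$ has a closed set $S$ that is not open. The set $S\setminus\Box S$ is non-empty, closed and nowhere dense. Its characteristic function is a bounded morphism onto $P_1^r$, contradicting the failure of (b).

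Hence $\mathsf{S5}\subseteq L$. By Scroggs's theorem [11], $L$ is $\mathsf{S5}$ or the logic of a finite cluster. It is therefore canonical, and we are in case (c). ∎

## 5 Conclusion

Below $\mathsf{S4}$, the equality $L\times_n^+L=L\otimes L\otimes L+(\mathsf{mix})$ characterizes the three logics $\mathsf D$, $\mathsf T$ and $\mathsf{S4}$. In this range, the main theorem of [1] is best possible. Among consistent canonical or transitive logics, the only additional solutions are $\mathsf{Ver}$ and the logics $\mathit{Log}(C_n)$.

Our classification does not cover non-canonical logics that contain some $p\to\Diamond^jp$ with $j\ge1$ and fail on $P_1^r$. For these, neither the auxiliary spaces of Section 4.2 nor the infinite powers of Section 4.3 are available to us. Since all logics listed in Theorem 1.2 are canonical, the remaining question is whether every mix-matching logic is canonical.
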